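\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Vol}{\operatorname{Vol}}
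\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\Gauss}{\mathsf{Gauss}}

\title{\bf Personalized Federated Learning via\\ Exponentially Accurate Gaussian Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Bayes methods for personalized federated learning treat each local M-estimator as a Gaussian observation with a known covariance matrix or covariance function. With $n$ observations per client, the central limit theorem supports this only up to an error of order $n^{-1/2}$. We show that a client can make the Gaussian model true up to an exponentially small error by giving up a vanishing fraction $\eps$ of its information. For a bounded analytic loss and an unknown data distribution, we turn the local sample into a randomized report $(T,S)$ in which $T$ is $\cN(\theta,S/n)$ given $S$, and $S$ exceeds the sandwich covariance by at most $\eps I$. The failure probability is $\exp(-cn\eps^3)$ up to a polynomial factor. The data may be discrete and the model misspecified. In correctly specified models we also prove the converse: the report can be turned back into $(1-C\eps)n$ raw observations with the same accuracy. This is an exponentially accurate form of Le Cam's Gaussian approximation. The exponent $n\eps^3$ is optimal in both directions up to a factor $\log(1/\eps)$, and analyticity cannot be dropped. In particular, $\log K=o(n)$ is the sharp condition for replacing $K$ clients by an exact Gaussian sequence model at asymptotically no cost. As an application, a one-shot empirical Bayes procedure matches, up to a near-parametric term, an oracle that knows the prior and sees $(1-o(1))n$ raw observations of each client.
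\end{abstract}

\section{Introduction}

In federated learning, $K$ clients keep their data and send summaries to a server \citep{mcmahan}. When the clients differ, the server should return a separate estimate to each of them while borrowing strength from the rest. \citet{chang} formulate this as an empirical Bayes (EB) problem \citep{robbins}. Client $k$ sends an M-estimator of its parameter $\theta_k$, computed from $n$ observations. The server fits the distribution of the $\theta_k$ by nonparametric maximum likelihood (NPMLE) and returns posterior means.

The theory of the NPMLE assumes exactly Gaussian observations with known covariance \citep{saha,soloff}. An M-estimator has neither property. \citet{chang} address the second by letting the covariance be a known diagonal function of the parameter. They keep normality as a working model, citing Berry--Esseen bounds, and they list full covariance matrices and the relaxation of normality as open problems.

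The difficulty is that the approximation error is fixed by the local sample size, whereas the server's resolution improves with every client. With enough clients, the server fits the bias and skewness of the local estimators as if they were features of the prior. For sample means, \citet{cdi} show that the resulting term in the regret of the NPMLE is polynomial in $1/n$ and is attained in the worst case.

In this paper, we ask whether a client can send something else for which the working model holds. The client does not know its own distribution, its data may be discrete, and the message should be nearly as informative as the M-estimator. We show that this is possible and determine its price. There are three contributions.

\begin{enumerate}[leftmargin=*]
\item \textbf{An exponentially accurate Gaussian equivalence.} A sample of size $n$ can be converted into a Gaussian vector centered at the target, with a known full covariance matrix within $\eps$ of the sandwich matrix. The total variation error is $\exp(-cn\eps^3)$ up to a polynomial factor (Theorem \ref{thm:forward}). The parameter-dependent working model of \citet{chang} can be realized in the same way (Corollary \ref{cor:working}). In a correctly specified model, the Gaussian vector can be converted back into a sample of size $(1-C\eps)n$ (Theorem \ref{thm:reverse}). Risk bounds for bounded losses therefore transfer in both directions between the raw data and the Gaussian sequence model.

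\item \textbf{A cube-root law.} Already for Bernoulli data, neither conversion can have error below $\exp\{-Cn\eps^3\log(1/\eps)\}$ (Theorem \ref{thm:lower}). Up to a logarithm, accuracy beyond every power of $n$ thus costs $n^{2/3}$ observations. A whole federation can be converted with $\eps\to0$ when $\log K=o(n)$, and in general only then. Exponential accuracy also forces the target functional to be analytic (Proposition \ref{prop:analytic}).

\item \textbf{Personalization without a working model.} Applied to the reports, the ordinary NPMLE satisfies an oracle inequality under the true law of the data (Theorem \ref{thm:eb}). For clustered clients its total risk is $(nK)^{-1}$ up to powers of $\log K$, for $K$ as large as $e^{cn}$.
\end{enumerate}

\subsection{Comparisons to Related Work}

\paragraph{Gaussian approximation of experiments.} That regular experiments are asymptotically Gaussian is a central result of \citet{lecam}. The quantitative versions we know have polynomial errors, such as order $n^{-1/2}$ for exponential families and multinomials \citep{mammen87,carter}. The value of additional observations is studied by \citet{mammen86}, and \citet{mu} characterize exact dominance in large samples when the parameter takes two values. Berry--Esseen bounds \citep{shao} and Edgeworth or bootstrap corrections \citep{bg,hall} also have polynomial errors, and they concern the law of a given statistic. To our knowledge, the trade-off between a small loss of information and an exponentially small error has not been identified before.

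\paragraph{Reductions between statistical models.} The closest work in method is that of \citet{lbp24,lbp25}. They convert one observation of a model into one observation of another by constructing a signed kernel and discarding its negative part, and we use the same principle. Our reverse kernel is an integral form of the inverse heat operator, which goes back to \citet{kolmogorov} and underlies the reductions of \citet{lbp25}. Their source is a known location family, and in \citet{lbp25} error $\delta$ costs a factor polylogarithmic in $1/\delta$ in the signal-to-noise ratio. Our source in Theorem \ref{thm:forward} is nonparametric, and the factor is $1+o(1)$ as long as $\log(1/\delta)=o(n)$.

\paragraph{Unbiased simulation.} We use three known devices: the Poisson product estimator of an exponential \citep[e.g.][]{beskos}, randomized Taylor series \citep[e.g.][]{blanchet}, and the Bernoulli factory of \citet{keane} in the fast form of \citet{nacu}. The link between exponential speed and analyticity is also due to \citet{nacu}.

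\paragraph{Empirical Bayes under approximate normality.} \citet{cdi} analyze the NPMLE on unmodified sample means. In standardized units and up to logarithms, they bound its squared regret by $1/K+1/n$. We change the message instead. This replaces the additive term $1/n$ by an exponentially small one, at the cost of a fraction $\eps$ of the sample. Our proofs use no result of \citet{chang}, whose formulation supplied the question.

\section{Framework and Model}\label{sec:model}

A client observes i.i.d.\ data $z_1,\dots,z_n$ from an unknown law $P$ in a class $\cP$. Its target $\theta(P)\in\R^d$ minimizes $t\mapsto\E_P\rho(z;t)$. The M-estimator has asymptotic covariance $\Sigma(P)/n$, where
\begin{equation}\label{eq:sandwich}
\Sigma(P)=\mathbf H^{-1}\mathbf J\mathbf H^{-1},\qquad \mathbf H=\E_P\nabla^2\rho(z;\theta(P)),\qquad \mathbf J=\operatorname{Cov}_P\nabla\rho(z;\theta(P)).
\end{equation}
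The following definition describes what we want the client to send.

\begin{definition}
An \emph{$(\eps,\delta)$-Gaussian report} is a randomized statistic $(T,S)$ of the sample, with $T\in\R^d$ and $S$ positive semidefinite, that has the following property. For every $P\in\cP$ there is a vector $\xi\sim\cN(0,I)$, defined on an extension of the probability space and independent of $S$, such that with probability at least $1-\delta$,
\[
T=\theta(P)+n^{-1/2}S^{1/2}\xi\qquad\text{and}\qquad\Sigma(P)\preceq S\preceq\Sigma(P)+\eps I .
\]
\end{definition}

If $K$ clients send such reports, then outside an event of probability $K\delta$ the server holds an exact Gaussian sequence model with known covariances.

\subsection{Model}

\begin{assumption}[Analytic loss]\label{ass:loss}
The set $\Theta\subset\R^d$ is compact and $\Omega=\{w\in\CC^d:\operatorname{dist}(w,\Theta)<r_0\}$. For each $z$, the loss $\rho(z;\cdot)$ is holomorphic on $\Omega$, real at real points, and bounded in modulus by $M_0$. There is $\gamma>0$ such that each $P\in\cP$ has a point $\theta(P)\in\Theta$ with
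\[
\E_P\rho(z;t)-\E_P\rho(z;\theta(P))\ge\gamma|t-\theta(P)|^2\qquad\text{for all }t\in\Omega\cap\R^d .
\]
\end{assumption}

This covers least squares and logistic, multinomial and Poisson regression, with bounded data and a nondegenerate design. Remark \ref{rem:tails} treats unbounded data. The loss need not be convex, the model need not be correct, and no Cram\'er condition is imposed. Our construction uses only the following more general structure, a Hilbert space version of the smooth function model of \citet{bg}.

\begin{assumption}[Analytic functional]\label{ass:fun}
There is a known feature $X=X(z)$ with values in a real separable Hilbert space $\HH$. There is a known holomorphic map $F:\cU\to\CC^d$ on an open subset of the complexification of $\HH$, real at real points, with $\|DF\|\le M$. For some $B\ge1$ and $r>0$, each $P\in\cP$ satisfies $\E_P\|X\|^2\le1$ and $\|X\|\le B$ a.s., and $\cU$ contains the complex ball of radius $r$ around $\mu(P):=\E_PX$. The target and its covariance are
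\[
\theta(P)=F(\mu(P)),\qquad\Sigma(P)=\operatorname{Cov}_P\{DF(\mu(P))X\}.
\]
\end{assumption}

\begin{lemma}\label{lem:embed}
Assumption \ref{ass:loss} implies Assumption \ref{ass:fun} with $B=1$, with $\Sigma(P)$ given by \eqref{eq:sandwich}, and with $M,r$ depending only on $d,\Theta,r_0,M_0,\gamma$.
\end{lemma}

\subsection{An Unbiased and Nearly Positive Density}

Let $\varphi_V$ be the density of $\cN(0,V)$. For vectors $a_1,\dots,a_N\in\R^d$, define the signed density
\[
\kappa_{V,a}:=\prod_{i=1}^N(1-a_i\cdot\nabla)\,\varphi_V .
\]
Integration by parts gives
\begin{equation}\label{eq:laplace}
\int e^{w\cdot t}\kappa_{V,a}(t)\,dt=e^{w^\top Vw/2}\prod_{i=1}^N(1+a_i\cdot w),\qquad w\in\CC^d .
\end{equation}
In particular, $\kappa_{V,a}$ integrates to one. If the $a_i$ are i.i.d.\ and $N\sim\Poi(u)$, the product has expectation $\exp(u\,\E a_1\cdot w)$. So the expectation of $\kappa_{V,a}$ is exactly a Gaussian density, whatever the law of the $a_i$. If $\kappa_{V,a}$ were nonnegative, a draw from it would be exactly Gaussian. The next lemma shows that its negative part $\kappa^-_{V,a}$ is very small once $V$ slightly exceeds $\sum_ia_ia_i^\top$.

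\begin{lemma}[Near positivity]\label{lem:positive}
Suppose that $Q:=V-\sum_ia_ia_i^\top$ is positive definite, and put $\alpha_i=|Q^{-1/2}a_i|$. If $R\ge1$ and $16R\max\{\max_i\alpha_i,\sum_i\alpha_i^3\}\le1$, then
\[
\int\kappa_{V,a}^-\le4N\Big(\frac{\det V}{\det Q}\Big)^{1/2}e^{-R^2/4}.
\]
\end{lemma}

The sum $\sum_i\alpha_i^3$ plays the role of the Lyapunov ratio in the Berry--Esseen theorem. There it is the error. Here its inverse square is the exponent of the error. In our application it has order $(n\eps^3)^{-1/2}$, which is the origin of the cube-root law.

\section{The Gaussianization Algorithm}\label{sec:alg}

\subsection{Means and Nonlinear Remainders}

Given i.i.d.\ copies $Y_1,Y_2,\dots$ of a random vector $Y\in\R^d$, let $\Gauss(Y,u,V)$ denote the following procedure. Draw $N\sim\Poi(u)$, set $a_i=Y_i/u$ for $i\le N$, and return a draw from the density proportional to the positive part of $\kappa_{V/u,a}$.

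\begin{proposition}\label{prop:mean}
Let $u\ge1$, $b\ge1$ and $0<\eps\le1$. Suppose that $\E|Y|^2\le\sigma^2$, $|Y|\le b\sigma$ and $V\succeq\E YY^\top+\eps\sigma^2I$ for some $\sigma>0$. Then the law of $\Gauss(Y,u,V)$ is within total variation distance
\[
Cu\Big(1+\frac4{d\eps}\Big)^{d/2}\exp\Big(-\frac{cu\eps^3}{b^2}\Big)
\]
of $\cN(\E Y,V/u)$, where $c,C>0$ are universal.
\end{proposition}

This handles the linearization of $F$ at a pilot estimate $\mu_0$. The remainder is only polynomially small, so it must be treated too. The next lemma writes it as the mean of a small bounded variable, to which Proposition \ref{prop:mean} applies again.

\begin{lemma}[Bounded unbiased evaluation]\label{lem:factory}
Let $m$ be a positive integer and $\mu_0\in\HH$. Suppose that $X$ has mean $\mu$, with $\E\|X-\mu\|^2\le1$, $\|X-\mu_0\|\le\sqrt m$ and $\|\mu-\mu_0\|\le1/\sqrt m$. Let $\Psi$ be a $\CC^q$-valued holomorphic map on the complex ball of radius $44/\sqrt m$ around $\mu_0$, real at real points, with $|\Psi|\le M_\Psi$. There is a randomized procedure, depending only on $(m,\mu_0,\Psi)$, that reads a random number $\beta$ of blocks of $m$ copies of $X$ and returns $U\in\R^q$ with
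\[
\E U=\Psi(\mu),\qquad|U|\le2M_\Psi,\qquad\E e^{c_1\beta}\le2 .
\]
The constant $c_1>0$ is universal.
\end{lemma}

\subsection{Algorithm}

Algorithm \ref{alg:client} combines these two steps. The small constant $c_0$ depends only on $M$ and $r$. If a step is undefined or runs out of data, the client sets $T=0$, and also sets $S=\eps I$ if $S$ has not been computed.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Features $X_1,\dots,X_n$; map $F$; tolerance $\eps\in(0,1]$}
\KwOut{Report $(T,S)$}
Set $\eta=c_0\eps$, $n_0=\lceil\eta n\rceil$, $m=\lceil B^2/\eta^2\rceil$, $u=(1-5\eta)n$, $u'=c_1n_0/(2m)$\;
Split the sample into pilot, correction and spare parts, each of size $n_0$, and a main part of size $n-3n_0$\;
From the pilot, compute the mean $\mu_0$, the derivative $A=DF(\mu_0)$, and the average $\hat\Sigma$ of $YY^\top$, where $Y=A(X-\mu_0)$\;
Obtain $S$ by rounding each entry of $\hat\Sigma+\frac\eps2I$ to the nearest multiple of $\eps/(16d)$\;
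From the main part, draw $T_1=\Gauss\big(Y,u,\frac un(S-\frac\eps8I)\big)$\;
From the correction part, draw $T_2=\Gauss\big(U,u',\frac{u'}n\frac\eps8I\big)$, where $U$ is given by Lemma \ref{lem:factory} for $\Psi(x)=F(x)-F(\mu_0)-A(x-\mu_0)$\;
\Return $T=F(\mu_0)+T_1+T_2$ and $S$
\caption{Gaussian report of one client}\label{alg:client}
\end{algorithm}

The spare part is used only in Corollary \ref{cor:working}. The rounding matters only at the server. Since $S_k$ may carry information about $\theta_k$, the server groups the clients by their value of $S_k$. Within each group it computes the Gaussian NPMLE with the known covariance $S_k/n$, and then the posterior means. In groups smaller than a constant $m_0(d)$ it keeps the $T_k$. Finally, it projects each estimate onto the convex hull of $\Theta$. We denote the results by $\hat\theta_1,\dots,\hat\theta_K$.

\section{Theoretical Properties of the Gaussian Report}\label{sec:theory}

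\subsection{From the Sample to a Gaussian Vector}

\begin{theorem}\label{thm:forward}
Under Assumption \ref{ass:fun}, for all $n\ge1$ and $0<\eps\le1$, Algorithm \ref{alg:client} returns an $(\eps,\delta_n)$-Gaussian report with
\[
\delta_n=Cn\Big(1+\frac C{d\eps}\Big)^{d/2}\exp\Big(-\frac{cn\eps^3}{B^2}\Big),
\]
where $c,C>0$ depend only on $M$ and $r$.
\end{theorem}

The proof is in Section \ref{sec:pf-forward}. The middle factor is at most $e^{C/\eps}$, so for fixed $\eps,M,r,B$ the error is exponentially small in $n$ uniformly in the dimension. Under Assumption \ref{ass:loss} the bound simplifies to $Cn^{d+1}e^{-cn\eps^3}$, with constants depending on those in the assumption.

The covariance can also be made a prescribed function of the unknown parameter.

\begin{corollary}[Parameter-dependent covariance]\label{cor:working}
Under Assumption \ref{ass:fun}, let $\Gamma:\cU\to\CC^{d\times d}$ be known, holomorphic and real symmetric at real points, with $\|D\Gamma\|\le M$. There is a randomized statistic whose law is within total variation distance $Cn^{d+1}e^{-cn\eps^3/B^2}$ of $\cN\big(\theta(P),\Gamma(\mu(P))/n\big)$ for every $P\in\cP$ with $\Gamma(\mu(P))\succeq\Sigma(P)+2\eps I$. The constants depend only on $d,M,r$.
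\end{corollary}

If $\Sigma(P)$ is a known analytic function $\Sigma(\theta)$ of the target, we may take $\Gamma=\Sigma\circ F+2\eps I$. This realizes the working model of \citet{chang}, with the covariance enlarged by $2\eps I$ and with no diagonal restriction.

\begin{remark}[Unbounded data]\label{rem:tails}
Suppose that the bound on $\|X\|$ is replaced by $P(\|X\|>x)\le Ce^{-cx^\alpha}$. Replacing $X$ by $X1\{\|X\|\le B\}$ moves $\theta(P)$ and $\Sigma(P)$ by $O(e^{-c'B^\alpha})$. For fixed $\eps$, the slack in \eqref{eq:S} below absorbs the change in $\Sigma(P)$, and the change in $\theta(P)$ costs $O(\sqrt n\,e^{-c'B^\alpha})$ in total variation. The choice $B=n^{1/(\alpha+2)}$ gives a report with $\delta\le C\exp(-cn^{\alpha/(\alpha+2)})$.
\end{remark}

\subsection{From the Gaussian Vector Back to the Sample}

We call the model \emph{correctly specified} if $p_t:=e^{-\rho(\cdot;t)}$ is the density of a law $P_t$, with respect to a fixed measure $\nu$, for every real $t\in\Omega$, and $\cP=\{P_\theta:\theta\in\Theta\}$. In regression, $\nu$ includes the law of the covariates.

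\begin{theorem}\label{thm:reverse}
Let Assumption \ref{ass:loss} hold in a correctly specified model. There are constants $c,C,C_0>0$ with the following property. Let $0<\eps<1/C_0$ and $n'=\lfloor(1-C_0\eps)n\rfloor$. For each positive definite $S$ there is a Markov kernel $\mathsf M_S$ such that
\[
\TV\big(\mathsf M_S\,\cN(\theta,S/n),\ P_\theta^{\otimes n'}\big)\le Cn^{d/2}e^{-cn\eps^3}
\]
for every $\theta\in\Theta$ with $\Sigma(P_\theta)\preceq S\preceq\Sigma(P_\theta)+\eps I$.
\end{theorem}

The proof is in Section \ref{sec:pf-reverse}. The two theorems give the chain
\[
n\text{ observations}\ \longrightarrow\ \text{Gaussian report}\ \longrightarrow\ \lfloor(1-C_0\eps)n\rfloor\text{ observations},
\]
in which each arrow is a randomization that does not use $\theta$. Any statistical task that can be carried out with the smaller sample can therefore be carried out with the report, up to an exponentially small error. This holds even when the model has no sufficient statistic of fixed dimension.

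\subsection{Lower Bounds}

The exponent cannot be substantially improved in either direction. Let $v=3/16$ be the variance of $\Ber(1/4)$.

\begin{theorem}\label{thm:lower}
There are universal constants $C,\eps_0>0$ such that, if $n^{-1/3}\le\eps\le\eps_0$, all Markov kernels $\mathsf M,\mathsf M'$ satisfy
\begin{align}
\sup_{|p-1/4|\le\eps}\TV\Big(\mathsf M\Ber(p)^{\otimes n},\ \cN\big(p,\tfrac{v+2\eps}n\big)\Big)&\ge e^{-Cn\eps^3\log(1/\eps)},\label{eq:low1}\\
\sup_{|p-1/4|\le\eps}\TV\Big(\mathsf M'\cN\big(p,\tfrac{v-2\eps}n\big),\ \Ber(p)^{\otimes n}\Big)&\ge e^{-Cn\eps^3\log(1/\eps)}.\label{eq:low2}
\end{align}
\end{theorem}

The proof is in Section \ref{sec:pf-lower}. It yields the largest federation for which the Gaussian model can be had at asymptotically no cost.

\begin{corollary}\label{cor:threshold}
Let $K=K_n$. Under Assumption \ref{ass:loss}, if $\log K=o(n)$, there are $(\eps_n,\delta_n)$-Gaussian reports with $\eps_n\to0$ and $K\delta_n\to0$. For the model $\{\Ber(p):1/8\le p\le3/8\}$, which satisfies Assumption \ref{ass:loss}, such reports exist only if $\log K=o(n)$.
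\end{corollary}

\begin{proposition}[Analyticity is necessary]\label{prop:analytic}
Let $P_q=(1-q)P_0+qP_1$ for $0\le q\le1$, and let $\theta(\cdot)$ and $\Sigma(\cdot)$ be any bounded functionals on this family. If $(1,Ce^{-cn})$-Gaussian reports exist for all $n$, then $q\mapsto\theta(P_q)$ is real analytic.
\end{proposition}

For example, take the Huber loss with threshold one, and let $P_0,P_1$ be point masses at $0$ and $3/2$. Then $\theta(P_q)$ equals $q/(1-q)$ on $[0,\frac13]$ and $3q/2$ on $[\frac13,\frac23]$. So no exponentially accurate report exists for this loss.

\subsection{Oracle Inequality and Benefits for Personalized Federated Learning}

Let the client laws $P_1,\dots,P_K$ be i.i.d.\ from an unknown distribution $\Pi$ on $\cP$, and let $G_0$ be the law of $\theta_k=\theta(P_k)$. The risk of the procedure in Section \ref{sec:alg}, under the true law of the data, is
\[
\cR=\frac1K\sum_{k=1}^K\E|\hat\theta_k-\theta_k|^2 .
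\]
We compare it with two oracles that know $\Pi$. Let $\cR^{\rm rep}$ be the Bayes risk given a client's report, and let $\cR^{\rm raw}_j$ be the Bayes risk given $j$ of its raw observations. Let $\mathsf N$ be the number of cells needed to cover the support of $(\theta(P),\Sigma(P))$ under $\Pi$. A cell is the product of a ball of radius $n^{-1/2}$ and a ball of radius $\eps$.

\begin{theorem}\label{thm:eb}
Let Assumption \ref{ass:loss} hold with $\Sigma(P)\succeq\underline sI$ on $\cP$ for some $\underline s>0$, and let $K\ge2$. Then
\begin{equation}\label{eq:eb}
\cR\le\cR^{\rm rep}+C\,\frac{\mathsf N(\log K)^{2d+4}}{nK}+CKn^{d+1}e^{-cn\eps^3}.
\end{equation}
In particular, the following statements hold.
\begin{enumerate}[leftmargin=*]
\item (Raw-data oracle) Suppose that the model is correctly specified. Take $\eps=C_3\{\log(nK)/n\}^{1/3}$ with $C_3$ a large constant, and suppose that $\eps<1/C_0$. Then
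\[
\cR\le\cR^{\rm raw}_{\lfloor(1-C_0\eps)n\rfloor}+C\,\frac{\mathsf N_0(\log K)^{2d+4}}{nK},
\]
where $\mathsf N_0$ is the covering number of the support of $G_0$ at radius $n^{-1/2}$.
\item (Discrete support) Suppose that $G_0$ has $k^*$ atoms at mutual distances at least $\Delta_0$. The model may be misspecified. If $\eps=1$ and $K\le e^{cn}$, then
\[
\cR\le C\,\frac{k^*(\log K)^{2d+4}}{nK},
\]
where $c$ and $C$ may also depend on $\Delta_0$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pf-eb}. Neither the clients nor the server need to know a covariance function or the law of the covariates.

The second statement fails for unmodified M-estimators. Suppose that all clients have the same law and that the server uses the NPMLE with a common covariance. Differentiating the likelihood along translations of the fitted prior shows that the posterior means have the same average as the local estimators. The risk is then at least the squared bias of one local estimator. This is typically of order $n^{-2}$ \citep{rosenblatt}, however large $K$ is.

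\section{Discussion}

We have shown that the Gaussian working model can be enforced by the clients. The relative loss of information is of order $\{\log(nK)/n\}^{1/3}$, and this order is necessary up to logarithms. Since the guarantee is in total variation, it applies equally to deconvolution, multiple testing and ranking at the server.

The results have limits. We have not optimized the constants, and we make no claim that Algorithm \ref{alg:client} is competitive at moderate sample sizes. For a diffuse prior and squared error, the cost $\eps/n$ of the added variance can exceed the error of the plain normal approximation. The benefit lies in problems that are sensitive to the exact likelihood.

Three questions remain. The first is whether the factor $\log(1/\eps)$ in Theorem \ref{thm:lower} can be attained. The second is the optimal growth of $d$ with $n$: Theorem \ref{thm:forward} has dimension-free constants, but Lemma \ref{lem:embed} and Theorem \ref{thm:reverse} do not. The third is the best polynomial accuracy for losses of finite smoothness.

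\begin{thebibliography}{99}\small
\bibitem[Bargmann(1961)]{bargmann} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, I. \emph{Comm. Pure Appl. Math.} 14:187--214, 1961.
\bibitem[Beskos et~al.(2006)]{beskos} A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68:333--382, 2006.
\bibitem[Bhattacharya and Ghosh(1978)]{bg} R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6:434--451, 1978.
\bibitem[Blanchet et~al.(2015)]{blanchet} J. Blanchet, N. Chen and P. W. Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. \emph{Winter Simulation Conference}, 2015.
\bibitem[Carter(2002)]{carter} A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.} 30:708--730, 2002.
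\bibitem[Chang et~al.(2026)]{chang} J. H. Chang, A. Auddy and S. Paul. Personalized federated learning via variance-aware nonparametric empirical Bayes. arXiv:2608.09074, 2026.
\bibitem[Chen et~al.(2026)]{cdi} J. Chen, N. Deb and N. Ignatiadis. Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599, 2026.
\bibitem[Daniels(1954)]{daniels} H. E. Daniels. Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25:631--650, 1954.
\bibitem[DeVore and Lorentz(1993)]{devore} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Hall(1992)]{hall} P. Hall. \emph{The Bootstrap and Edgeworth Expansion}. Springer, 1992.
\bibitem[Keane and O'Brien(1994)]{keane} M. S. Keane and G. L. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4:213--219, 1994.
\bibitem[Kolmogorov(1950)]{kolmogorov} A. N. Kolmogorov. Unbiased estimates. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 14:303--326, 1950.
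\bibitem[Le~Cam(1986)]{lecam} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem[Lou et~al.(2024)]{lbp24} M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
\bibitem[Lou et~al.(2025)]{lbp25} M. Lou, G. Bresler and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.
\bibitem[Mammen(1986)]{mammen86} E. Mammen. The statistical information contained in additional observations. \emph{Ann. Statist.} 14:665--678, 1986.
\bibitem[Mammen(1987)]{mammen87} E. Mammen. Optimal local Gaussian approximation of an exponential family. \emph{Probab. Theory Related Fields} 76:103--119, 1987.
\bibitem[McMahan et~al.(2017)]{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
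\bibitem[Mu et~al.(2021)]{mu} X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89:475--506, 2021.
\bibitem[Nacu and Peres(2005)]{nacu} \c S. Nacu and Y. Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15:93--115, 2005.
\bibitem[Pinelis(1994)]{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22:1679--1706, 1994.
\bibitem[Robbins(1956)]{robbins} H. Robbins. An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp.} 1:157--163, 1956.
\bibitem[Rosenblatt and Nadler(2016)]{rosenblatt} J. D. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. \emph{Inf. Inference} 5:379--404, 2016.
\bibitem[Saha and Guntuboyina(2020)]{saha} S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48:738--762, 2020.
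\bibitem[Shao and Zhang(2022)]{shao} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} 28:1548--1576, 2022.
\bibitem[Soloff et~al.(2025)]{soloff} J. A. Soloff, A. Guntuboyina and B. Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{J. R. Stat. Soc. B} 87:1--32, 2025.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Appendices\end{center}

\section{Proof of Main Results}

\subsection{Proof overview and comparison with prior work}

Both upper bounds start from a signed kernel with the right expectation, as in \citet{lbp24,lbp25}. The new step is to show that the kernel stays essentially positive when only a fraction $\eps$ of the variance is available for smoothing. We do this by moving a contour integral to a real saddlepoint, in the manner of \citet{daniels}. The lower bound shows that a more accurate kernel would have moments that no positive measure can have. The supporting lemmas and Proposition \ref{prop:mean} are proved in Appendix \ref{sec:tech}.

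\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_1$ for the $L^1$ norm. The product $a\cdot w=\sum_ja_jw_j$ is bilinear on $\CC^d$. Unnumbered constants $c,C$ may change from line to line. We use Bernstein's inequality in Hilbert space \citep{pinelis}: if $\zeta_1,\dots,\zeta_k$ are i.i.d.\ and centered, with $\|\zeta_i\|\le b$ and $\E\|\zeta_i\|^2\le\sigma^2$, then
\begin{equation}\label{eq:bern}
\PP\Big(\Big\|\frac1k\sum_i\zeta_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{kx^2}{2\sigma^2+2bx/3}\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:forward}}\label{sec:pf-forward}

Write $\mu,\theta,\Sigma$ for the values at $P$, and put $L=n\eta^3/B^2$. We may assume $M\ge1$ and $c_0\le\min(r,1)/100$. We may also assume that $L$ exceeds a large constant, since otherwise $\delta_n\ge1$ for suitable $C$. Then $n_0/m\ge L/2$, $u'\ge1$ and $n-3n_0\ge u+\eta n$.

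\paragraph{The pilot.} Call the pilot good if $\|\mu_0-\mu\|\le m^{-1/2}$ and the pilot average of $X\otimes X$ is within $\eta$ of its mean in Hilbert--Schmidt norm. Since $\E\|X\|^4\le B^2$, inequality \eqref{eq:bern} shows that the pilot is good with probability at least $1-4e^{-cL}$. Condition on a good pilot.

By Cauchy's estimate, $\|D^2F\|\le2M/r$ within distance $r/2$ of $\mu$. Hence $\|A-DF(\mu)\|\le2M\eta/r$, and
\[
\|\hat\Sigma-\Sigma\|\le C_1\eta,\qquad\|\E YY^\top-\Sigma\|\le C_1\eta,
\]
where $C_1$ depends only on $M,r$. Rounding changes a matrix by at most $\eps/32$ in operator norm. If $C_1c_0\le1/32$, then
\begin{equation}\label{eq:S}
\Sigma+\tfrac{7\eps}{16}I\preceq S\preceq\Sigma+\tfrac{9\eps}{16}I .
\end{equation}
We analyze $T_1$ and $T_2$ as if their parts of the sample were infinite, and add the probability that a part is exhausted.

\paragraph{The linear term.} We have $\E|Y|^2\le4M^2$ and $|Y|\le2MB$. For $c_0$ small, \eqref{eq:S} gives
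\[
(1-5\eta)\big(S-\tfrac\eps8I\big)\succeq\E YY^\top+\tfrac\eps4I .
\]
Apply Proposition \ref{prop:mean} with $\sigma=2M$, $b=B$ and $\eps/(16M^2)$ in place of $\eps$. It shows that the law of $T_1$ is within a bound of the form $\delta_n$ of
\[
\cN\big(A(\mu-\mu_0),\ (S-\tfrac\eps8I)/n\big).
\]
The main part is exhausted with probability at most $\PP\{\Poi(u)>u+\eta n\}\le e^{-cn\eta^2}$.

\paragraph{The remainder.} The ball of radius $44/\sqrt m$ around $\mu_0$ lies within $r/2$ of $\mu$, so $|\Psi|\le44^2M/(rm)$ on it. Also $\|X-\mu_0\|\le2B\le\sqrt m$. Lemma \ref{lem:factory} gives $\E U=\Psi(\mu)$ and $|U|\le C_2/m$, where $C_2$ depends only on $M,r$. Since $m\eta\eps\ge1/c_0$, for $c_0$ small we have
\[
\frac{u'\eps}{8n}\ge\frac{c_1\eta\eps}{16m}\ge2\Big(\frac{C_2}m\Big)^2 .
\]
Apply Proposition \ref{prop:mean} with $\sigma=C_2/m$ and with $b$ and $\eps$ equal to one. The law of $T_2$ is within $Cu'e^{-cu'}\le Ce^{-cL}$ of $\cN(\Psi(\mu),\eps I/(8n))$. The total number $\bar\beta$ of blocks read is a compound Poisson sum, so $\E e^{c_1\bar\beta}\le e^{u'}$. The correction part is therefore exhausted with probability at most $e^{u'-c_1n_0/m}=e^{-u'}$.

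\paragraph{Conclusion.} Given the pilot, $T_1$ and $T_2$ are independent, and $F(\mu_0)+A(\mu-\mu_0)+\Psi(\mu)=\theta$. Given a good pilot, the law of $T$ is thus within a bound of the form $\delta_n$ of $\cN(\theta,S/n)$. Conditionally on each value of the pilot, couple $T$ maximally with $T^*\sim\cN(\theta,S/n)$. Then $\xi=\sqrt nS^{-1/2}(T^*-\theta)$ is standard normal and independent of the pilot, hence of $S$. Together with \eqref{eq:S}, this proves the theorem.\qed

\begin{proof}[Proof of Corollary \ref{cor:working}]
Condition on a good pilot. It suffices to generate from the spare part a vector with law $\cN(0,\Gamma(\mu)-S)$, divide it by $\sqrt n$, and add it to $T$.

Put $V(x)=\Gamma(x)-S$ and $V_0=V(\mu_0)$. We have $V(\mu)\succeq\eps I$, and $V$ varies by at most $Cc_0\eps$ on the ball of radius $44/\sqrt m$ around $\mu_0$. For $c_0$ small, $V_0\succeq\eps I/2$, and
\[
\Psi(x)=V_0^{1/2}V(x)^{-1}V_0^{1/2}-I
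\]
is holomorphic on this ball with Frobenius norm at most $1/4$. Lemma \ref{lem:factory} supplies i.i.d.\ symmetric matrices $U_i$ with mean $\Psi(\mu)$ and $0\preceq\frac12I+U_i\preceq I$.

Propose $w\sim\cN(0,2I)$, draw $N\sim\Poi(|w|^2/2)$, and accept $w$ with probability
\[
\prod_{i\le N}\Big\{1-\frac{w^\top(\frac12I+U_i)w}{|w|^2}\Big\}.
\]
Repeat until acceptance. Given $w$, the acceptance probability is $\exp\{-\frac12w^\top(\frac12I+\Psi(\mu))w\}$. So the accepted $w$ is centered Gaussian with precision $I+\Psi(\mu)$, and $V_0^{1/2}w\sim\cN(0,V(\mu))$.

The rounds are i.i.d. Each accepts with probability at least $\E e^{-|w|^2/2}=3^{-d/2}$ and reads a number of blocks with exponential tails. For $c$ small, the first $\lfloor cL\rfloor$ rounds therefore contain an acceptance and fit in the spare part, except with probability $Ce^{-c'L}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reverse}}\label{sec:pf-reverse}

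We may assume that $n\eps^3$ exceeds a large constant. Put $\eta=c_0\eps$ for a small constant $c_0$, and $\varphi=\varphi_{S/n}$. Write $p_w^{n'}(\mathbf z)=\prod_{i\le n'}e^{-\rho(z_i;w)}$. By the identity theorem, $\int p_w\,d\nu=1$ for all complex $w\in\Omega$. For real $t$ within $\eta$ of $\Theta$, define
\[
k_t(\mathbf z)=\int_{|g|\le\eta}p^{n'}_{t+ig}(\mathbf z)\,\varphi(g)\,dg .
\]
This function is real, by the symmetry $g\mapsto-g$, and its total mass is $\int_{|g|\le\eta}\varphi$. Let $\mathsf M_S$ map $t$ to the normalized positive part of $k_t$. For other $t$, define it arbitrarily.

Fix $\theta$ as in the theorem, and let $\mathcal I=\E_\theta\nabla^2\rho(z;\theta)$. By Cauchy's estimates, the derivatives of $\rho$ up to order three are uniformly bounded within $r_0/2$ of $\Theta$. We have $2\gamma I\preceq\mathcal I\preceq CI$ and $\Sigma(P_\theta)=\mathcal I^{-1}$. Hence $cI\preceq S\preceq CI$ and $S^{-1}\succeq\mathcal I-\eps\mathcal I^2$. For $C_0$ large, this gives
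\begin{equation}\label{eq:gap}
nS^{-1}-n'\mathcal I\succeq3n\eps I .
\end{equation}
In what follows $|t-\theta|\le\eta$ and $|g|\le\eta$. Taylor expansion gives
\[
|p_{t+ig}(z)|=p_t(z)\exp\big\{\tfrac12g^\top\nabla^2\rho(z;t)g+O(|g|^3)\big\}.
\]
So $\|p_{t+ig}\|_1\le\exp(\frac12g^\top\mathcal Ig+C\eta|g|^2)$. By \eqref{eq:gap}, for $c_0$ small,
\begin{equation}\label{eq:L1}
\|p^{n'}_{t+ig}\|_1\,\varphi(g)\le Cn^{d/2}e^{-n\eps|g|^2}.
\end{equation}

\paragraph{The signed kernel is nearly unbiased.} The measure $\varphi(x)\varphi(g)\,dx\,dg$, restricted to $|x|^2+|g|^2\le\eta^2$, is invariant under multiplication of $x+ig$ by unit complex numbers. Its mass is $1-O(e^{-cn\eta^2})$. By the mean value property, the integral of $p^{n'}_{\theta+x+ig}$ against it is this mass times $p_\theta^{n'}$. Enlarging the domain to $\{|x|\le\eta,\ |g|\le\eta\}$ adds only points with $|x|>\eta/2$ or $|g|>\eta/2$. By \eqref{eq:L1},
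\begin{equation}\label{eq:unb}
\Big\|\int_{|x|\le\eta}k_{\theta+x}\,\varphi(x)\,dx-p_\theta^{n'}\Big\|_1\le Cn^{d/2}e^{-cn\eps^3}.
\end{equation}

\paragraph{Atypical samples.} Fix $t$. Call $\mathbf z$ typical if $\|\sum_i\nabla^2\rho(z_i;t)-n'\mathcal I\|\le n\eps$. Under the probability density $|p_{t+ig}|/\|p_{t+ig}\|_1$, the mean of $\nabla^2\rho(z;t)$ is within $C\eta\le\eps/2$ of $\mathcal I$. Hoeffding's inequality and \eqref{eq:L1} show that the integral of $|k_t|$ over atypical samples is at most $Cn^{d/2}e^{-cn\eps^2}$.

\paragraph{Typical samples.} Fix a typical $\mathbf z$, and set
\[
\Phi(w)=\frac n2(w-t)^\top S^{-1}(w-t)-\sum_{i\le n'}\{\rho(z_i;w)-\rho(z_i;t)\},\qquad J(x)=\int_{|g|\le\eta}e^{\Phi(x+ig)}dg .
\]
Then $J$ is real at real points and $k_t(\mathbf z)=\varphi(0)\,p_t^{n'}(\mathbf z)\,J(t)$. We claim that
\begin{equation}\label{eq:J}
J(t)\ge-Ce^{-n\eps\eta^2/4}.
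\end{equation}
By \eqref{eq:gap}, $\nabla^2\Phi(t)\succeq2n\eps I$, and the third derivatives of $\Phi$ are $O(n)$. For $c_0$ small and real $x$ with $|x-t|\le\eta$, it follows that $\nabla^2\Phi(x)\succeq n\eps I$ and
\[
\Phi(x+ig)=\Phi(x)+ig\cdot\nabla\Phi(x)-\tfrac12g^\top\nabla^2\Phi(x)g+\varrho_x(g),\qquad|\varrho_x(g)|\le Cn|g|^3\le\tfrac14n\eps|g|^2 .
\]
In particular, $|e^{\Phi(x+ig)}|\le e^{\Phi(x)-n\eps|g|^2/4}$. Since $\nabla_xe^{\Phi(x+ig)}=-i\nabla_ge^{\Phi(x+ig)}$, the divergence theorem gives $|\nabla J(x)|\le Ce^{\Phi(x)-n\eps\eta^2/4}$.

Let $x^*$ minimize $\Phi$ over the real ball $|x-t|\le\eta$. By convexity, $\Phi\le\Phi(t)=0$ on the segment from $t$ to $x^*$. So $|J(t)-J(x^*)|\le Ce^{-n\eps\eta^2/4}$.

If $x^*$ is on the boundary of the ball, strong convexity gives $\Phi(x^*)\le-n\eps\eta^2/2$. Then $|J(x^*)|\le Ce^{-n\eps\eta^2/2}$, and \eqref{eq:J} follows.

Otherwise $\nabla\Phi(x^*)=0$. Put $Q=\nabla^2\Phi(x^*)$ and $g=Q^{-1/2}y$. Since $|e^{\varrho}-1|\le|\varrho|e^{|\varrho|}$,
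\[
(\det Q)^{1/2}e^{-\Phi(x^*)}J(x^*)\ge\int_{|y|\le\eta\sqrt{n\eps}}e^{-|y|^2/2}dy-\frac C{\sqrt{n\eps^3}}\int|y|^3e^{-|y|^2/4}dy>0 .
\]
So \eqref{eq:J} holds in this case too.

\paragraph{Conclusion.} Since $p_t^{n'}$ is a probability density and $\varphi(0)\le Cn^{d/2}$, the last two steps give $\int k_t^-\le Cn^{d/2}e^{-cn\eps^3}$. The $L^1$ distance from $k_t$ to its normalized positive part is at most $2\int k_t^-+|1-\int k_t|$. The input $t$ lies farther than $\eta$ from $\theta$ with probability $1-\int k_t\le Ce^{-cn\eta^2}$. Combining these bounds with \eqref{eq:unb} proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}

We treat both inequalities together. Attach to a Bernoulli sample the statistic $\sum_iz_i-n/4$, and to a Gaussian observation $T\sim\cN(p,s/n)$ the statistic $n(T-1/4)$. Here $s=v\pm2\eps\le1/4$. Their log moment generating functions, divided by $n$, are
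\[
\log\{1+p(e^\lambda-1)\}-\lambda/4\qquad\text{and}\qquad(p-1/4)\lambda+s\lambda^2/2 .
\]
Each statistic has mean $n(p-1/4)$ and is sub-Gaussian with variance proxy $n/4$. In each family, exponential tilting by $\lambda$ times the statistic yields another member of the family and moves $p$ by at most $|\lambda|/4$.

Let $Z$ be the statistic of the input of the kernel and $Z'$ that of its output. Let $\ell_p$ and $\tilde\ell_p$ be the above functions for the source and target families. Let $p(\lambda)$ be the parameter obtained by tilting the source law at $1/4$ by $e^{-\lambda Z}$, and set
\[
g(\lambda)=\ell_{1/4}(-\lambda)+\tilde\ell_{p(\lambda)}(\lambda).
\]
An exact kernel would give $\E_{1/4}e^{\lambda(Z'-Z)}=e^{ng(\lambda)}$. The function $g$ is holomorphic and bounded on a fixed disc around zero, uniformly in $\eps$. The third cumulant of $\Ber(1/4)$ is $3/32$, and Taylor expansion gives
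\begin{equation}\label{eq:g}
g(\lambda)=\eps\lambda^2\pm\lambda^3/32+O(\eps|\lambda|^3+|\lambda|^4),
\end{equation}
with the upper sign for \eqref{eq:low1} and the lower sign for \eqref{eq:low2}.

Suppose that the supremum in question is less than $e^{-L}$, where $L=C_*n\eps^3\log(1/\eps)$. We will choose $C_*$ large and then $\eps_0$ small. Put $t_0=\sqrt{L/n}$, so that $\eps^{3/2}\le t_0\le\eps$. Let $E=\{|Z'|\le nt_0\}$ and
\[
h(\lambda)=\E_{1/4}\big[e^{\lambda(Z'-Z)}1_E\big]-e^{ng(\lambda)}=\sum_jh_j\lambda^j .
\]

\paragraph{The coefficients of $h$ are small.} Let $\lambda_0=\vartheta t_0$, with $\vartheta\in(0,1)$ fixed below. For complex $|\lambda|\le\lambda_0$, the first term of $h$ is bounded by $e^{n\lambda_0t_0+n\lambda_0^2/8}\le e^{2\vartheta L}$. The second is bounded by $e^{n\lambda_0^2}\le e^{2\vartheta L}$. So $|h|\le3e^{2\vartheta L}$ on this disc.

For real $\lambda$, the first term equals $e^{n\ell_{1/4}(-\lambda)}\E_{p(\lambda)}[e^{\lambda Z'}1_E]$, and $|p(\lambda)-1/4|\le\eps$. Replacing the law of the output by the target law changes it by at most $e^{2\vartheta L-L}$. The result is $e^{ng(\lambda)}$ times the probability of $E$ under a target law whose parameter is within $t_0/2$ of $1/4$. This probability is at least $1-2e^{-L/2}$. So $|h|\le3e^{2\vartheta L-L/2}$ on the real diameter.

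In either half-disc, the harmonic measure of the diameter is at least a universal $\omega_0>0$ at points with $|\lambda|\le\lambda_0/2$. Take $\vartheta=\omega_0/8$. The two-constants theorem gives $|h|\le3e^{-\omega_0L/4}$ for $|\lambda|\le\lambda_0/2$. By Cauchy's estimate,
\begin{equation}\label{eq:hj}
|h_j|\le3e^{-\omega_0L/4}(2/\lambda_0)^j .
\end{equation}

\paragraph{Positivity is violated.} Let $\lambda_1=\mp64\eps$. By \eqref{eq:g}, $g(\lambda_1)\le-\eps^3$, so $e^{ng(\lambda_1)}\le e^{-1}$. Write $e^{ng(\lambda)}=1+\sum_{j\ge2}e_j\lambda^j$. On the circle $|\lambda|=128\eps$ we have $|g|\le C\eps^3$. Hence
\[
\sum_{j>k}|e_j\lambda_1^j|\le e^{Cn\eps^3}2^{-k}\le\tfrac14
\]
for some even $k$ with $2\le k\le C_4n\eps^3$, where $C_4$ is universal. Therefore $\sum_{j=2}^ke_j\lambda_1^j\le e^{-1}-1+\frac14\le-\frac14$.

For even $k$, the polynomial $\sum_{j=2}^kx^j/j!$ is nonnegative on $\R$. Indeed, it vanishes to second order at zero, and its second derivative is a truncated exponential series of even degree, which is positive. Evaluate it at $\lambda_1(Z'-Z)$ and integrate over $E$. This gives $\sum_{j=2}^k(h_j+e_j)\lambda_1^j\ge0$, so $\sum_{j=2}^kh_j\lambda_1^j\ge\frac14$.

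On the other hand, $2|\lambda_1|/\lambda_0\le128/(\vartheta\sqrt\eps)\le1/\eps$. By \eqref{eq:hj}, the same sum is at most
\[
6e^{-\omega_0L/4}\eps^{-k}\le6\exp\big\{(C_4-\omega_0C_*/4)\,n\eps^3\log(1/\eps)\big\}.
\]
This is less than $1/4$ for $C_*$ large, a contradiction.\qed

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
For the first claim, apply Theorem \ref{thm:forward} with $\eps_n$ a large multiple of $\{\log(nK)/n\}^{1/3}$.

For the second, we may increase $\eps_n$ to $\max(\eps_n,n^{-1/3})$. If $|p-1/4|\le\eps_n$, then $S\le p(1-p)+\eps_n\le v+2\eps_n$ on the event in the definition of a report. Add to $T$ independent Gaussian noise of variance $(v+2\eps_n-S)_+/n$. The law of the result is within $\delta_n$ of $\cN(p,(v+2\eps_n)/n)$. By \eqref{eq:low1}, $\log(1/\delta_n)=o(n)$. Since $K\delta_n\to0$, we get $\log K=o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:analytic}]
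Clip each coordinate of $T$ to $[-a,a]$, where $a=1+\sup_q|\theta(P_q)|$. The expectation of the clipped vector under $P_q^{\otimes n}$ is a polynomial in $q$ of degree at most $n$. By the Gaussian tail bound, it is within $C'e^{-c'n}$ of $\theta(P_q)$, uniformly in $q$. A function that can be approximated on an interval by polynomials at a geometric rate is analytic there. This is Bernstein's theorem \citep[Chapter 7]{devore}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eb}}\label{sec:pf-eb}

We use the denoising bound of \citet{soloff}, which builds on \citet{saha}, in the following weakened form. There are $m_0$ and $C$, depending only on $d$, with this property. Let $\vartheta_1,\dots,\vartheta_j$ be i.i.d.\ from a law on a compact set $A\subset\R^d$, with $j\ge m_0$, and let $x_i\sim\cN(\vartheta_i,I)$ independently. Then the NPMLE posterior means $\hat\vartheta_i$ satisfy
\begin{equation}\label{eq:sgs}
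\sum_{i\le j}\E\big|\hat\vartheta_i-\E(\vartheta_i\mid x_i)\big|^2\le C\Vol(A^1)(\log j)^{2d+4},
\end{equation}
where $A^1$ is the $1$-neighborhood of $A$.

\paragraph{Ideal reports.} Theorem \ref{thm:forward} gives standard normal vectors $\xi_k$ independent of $(P_k,S_k)$. Let $S_k^*=S_k$ if $\Sigma(P_k)\preceq S_k\preceq\Sigma(P_k)+\eps I$. Otherwise let $S_k^*$ be the rounding of $\Sigma(P_k)+\frac\eps2I$. Put $T_k^*=\theta_k+(S_k^*/n)^{1/2}\xi_k$. Each ideal report $(T_k^*,S_k^*)$ equals the actual one with probability at least $1-\delta_n$. Since $\Theta$ is bounded, passing to the ideal reports changes $\cR$ by at most $CK\delta_n$ and $\cR^{\rm rep}$ by at most $C\delta_n$.

\paragraph{Risk for ideal reports.} The final projection can only reduce the error, so we omit it. The risk is then the Bayes risk plus the average of $\E|\hat\theta_k-\E(\theta_k\mid T_k^*,S_k^*)|^2$.

Condition on $S_1^*,\dots,S_K^*$. In the group with value $s$, the parameters are i.i.d.\ and the observations are exactly $\cN(\theta_k,s/n)$, with $\underline sI\preceq s\preceq CI$. The parameters lie in the compact set $A_s$ of first coordinates of support points $(\theta,\Sigma)$ with $\|\Sigma-s\|\le\eps$. Apply \eqref{eq:sgs} after multiplying by $\sqrt n\,s^{-1/2}$. The group contributes at most
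\[
\frac Cn\Vol\big((\sqrt n\,s^{-1/2}A_s)^1\big)(\log K)^{2d+4}
\]
to the sum over clients. A group smaller than $m_0$ contributes at most $C/n$, so it obeys the same bound. Each cell of the cover is relevant to at most $C$ grid values $s$, and adds at most $C$ to each of the corresponding volumes. So the volumes sum to at most $C\mathsf N$. This proves \eqref{eq:eb}.

\paragraph{The special cases.} In the first case, the last term of \eqref{eq:eb} is at most $C/(nK)$. The map $\theta\mapsto\Sigma(P_\theta)$ is Lipschitz and $\eps\ge n^{-1/2}$, so $\mathsf N\le C\mathsf N_0$. An oracle that sees the report can apply $\mathsf M_S$ to $T$ and then use the Bayes rule for $n'$ raw observations. By Theorems \ref{thm:forward} and \ref{thm:reverse}, $\cR^{\rm rep}\le\cR^{\rm raw}_{n'}+C/(nK)$.

In the second case, $\mathsf N\le Ck^*$. Rounding $T$ to the nearest atom recovers $\theta$ except with probability $Ce^{-cn}$, so $\cR^{\rm rep}\le Ce^{-cn}$. If $K\le e^{c'n}$ with $c'$ small, this term and the last term of \eqref{eq:eb} are at most $C/(nK)$.\qed

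\section{Technical Results}\label{sec:tech}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Let $\HH$ consist of the square-integrable holomorphic functions on $\Omega$ that are real at real points. Its complexification is the Bergman space of $\Omega$. Multiplying $\rho$ by a constant, we may assume that $X(z)=\rho(z;\cdot)$ has norm at most one. Within $r_0/2$ of $\Theta$, any $f$ in the Bergman space and its derivatives up to order three are bounded by $C\|f\|$.

Fix $P$. The function $\mu(P)$ is the population risk. Its gradient vanishes at $\theta=\theta(P)$, and its Hessian there satisfies $\mathbf H\succeq2\gamma I$. Choose $r_1$ small, and then $r$ much smaller. For $\|f-\mu(P)\|<r$, the map $w\mapsto w-\mathbf H^{-1}\nabla f(w)$ has derivative of norm at most $1/2$ on the complex ball $|w-\theta|\le r_1$, and it moves $\theta$ by at most $r_1/8$. So $\nabla f$ has a unique zero $F(f)$ in this ball, and $|F(f)-\theta|\le r_1/4$. As a uniform limit of the iterates, $F$ is holomorphic, and it is real for real $f$.

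Suppose that the balls around $\mu(P)$ and $\mu(P')$ meet. The growth condition gives $|\theta(P)-\theta(P')|\le C\sqrt r\le r_1/2$, so the two definitions of $F$ agree by uniqueness. Thus $F$ is well defined on the union $\cU$ of the balls. Implicit differentiation gives
\[
DF(f)h=-\{\nabla^2f(F(f))\}^{-1}\nabla h(F(f)).
\]
This is bounded uniformly, and at $f=\mu(P)$ it yields \eqref{eq:sandwich}.
\end{proof}

\begin{lemma}\label{lem:L1}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\mathcal A=\sum_ia_ia_i^\top\prec V$, then $\|\kappa_{V,a}\|_1^2\le\det V/\det(V-\mathcal A)$.
\item If the $a_i$ are i.i.d.\ and bounded, $N\sim\Poi(u)$ is independent of them, and $\mathcal A=u\,\E a_1a_1^\top\prec V$, then $\E\|\kappa_{V,a}\|_1^2\le\det V/\det(V-\mathcal A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a linear change of variables, $V=I$. Let $w=x+iy$, with $x,y$ independent $\cN(0,I/2)$. Suppose that $f\in L^2(\varphi_I)$ has coefficients $f_\alpha$ in the monic Hermite polynomials. Then $e^{-w\cdot w/2}\int e^{w\cdot t}f\varphi_I\,dt=\sum_\alpha f_\alpha w^\alpha$, and both $\int f^2\varphi_I$ and $\E_w|\sum_\alpha f_\alpha w^\alpha|^2$ equal $\sum_\alpha\alpha!f_\alpha^2$. This is the isometry of \citet{bargmann}. Apply it to $f=\kappa_{I,a}(\cdot+\bar t)/\varphi_I$ for a vector $\bar t$. By Cauchy--Schwarz and \eqref{eq:laplace},
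\[
\|\kappa_{I,a}\|_1^2\le\int f^2\varphi_I=\E_w\Big[e^{-2\bar t\cdot x}\prod_i\big(1+2a_i\cdot x+|a_i\cdot w|^2\big)\Big].
\]
For (a), take $\bar t=\sum_ia_i$ and use $1+s\le e^s$. For (b), take $\bar t=u\,\E a_1$ and average over the Poisson sample. In both cases we obtain the bound $\E_w\exp(x^\top\mathcal Ax+y^\top\mathcal Ay)=\det(I-\mathcal A)^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:positive}]
After a linear change of variables, $Q=I$ and $\alpha_i=|a_i|$. We may discard the $a_i$ that vanish. Write $\kappa=\kappa_{V,a}$ and $\bar t=\sum_ia_i$. Define the convex set
\[
\mathcal C=\{\lambda\in\R^d:|a_i\cdot\lambda|\le2R|a_i|\text{ for all }i\}.
\]
For $\lambda\in\mathcal C$ we have $|a_i\cdot\lambda|\le1/8$. Put
\[
\Lambda(\lambda)=\tfrac12\lambda^\top V\lambda+\sum_i\log(1+a_i\cdot\lambda),\qquad b_i=\frac{a_i}{1+a_i\cdot\lambda},\qquad Q_\lambda=\nabla^2\Lambda(\lambda)=V-\sum_ib_ib_i^\top .
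\]
Since $|(1+x)^{-2}-1|\le3|x|$ for $|x|\le1/8$, the trace norm of $Q_\lambda-I$ is at most $6R\sum_i|a_i|^3\le3/8$. Hence
\begin{equation}\label{eq:Ql}
\tfrac58I\preceq Q_\lambda\preceq\tfrac{11}8I,\qquad\det Q_\lambda\ge\tfrac58 .
\end{equation}

\paragraph{A saddlepoint exists.} Suppose that $y=t-\bar t$ lies in $\frac12\mathcal C$. The ball $|\lambda-y|\le R$ is contained in $\mathcal C$. On it,
\[
\nabla\Lambda(\lambda)=\bar t+\lambda+e(\lambda),\qquad e(\lambda)=\sum_ia_i\frac{(a_i\cdot\lambda)^2}{1+a_i\cdot\lambda},\qquad|e(\lambda)|\le\tfrac{32}7R^2\sum_i|a_i|^3\le R .
\]
Brouwer's theorem, applied to $\lambda\mapsto y-e(\lambda)$, gives $\lambda\in\mathcal C$ with $\nabla\Lambda(\lambda)=t$.

\paragraph{The density is positive there.} Let $\chi(x)=(1+ix)e^{-ix-x^2/2}$. Invert \eqref{eq:laplace} along $\lambda+i\R^d$. The linear phase cancels because $\nabla\Lambda(\lambda)=t$, and we obtain
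\[
\kappa(t)=\frac{e^{\Lambda(\lambda)-\lambda\cdot t}}{\det(2\pi Q_\lambda)^{1/2}}\ \E\prod_i\chi(b_i\cdot\omega),\qquad\omega\sim\cN(0,Q_\lambda^{-1}).
\]
For real $x$ we have $|\chi(x)|\le1$ and $|\chi'(x)|=x^2e^{-x^2/2}$, so $|\chi(x)-1|\le|x|^3/3$. By \eqref{eq:Ql} and $|b_i|\le\frac87|a_i|$,
\[
\Big|\E\prod_i\chi(b_i\cdot\omega)-1\Big|\le\frac13\sum_i\E|b_i\cdot\omega|^3\le2\sum_i|a_i|^3\le\frac18 .
\]
Thus $\kappa>0$ on $\bar t+\frac12\mathcal C$.

\paragraph{The remaining mass is small.} The complement of $\bar t+\frac12\mathcal C$ is the union of the $2N$ half-spaces $\{t:\mathbf e\cdot(t-\bar t)>R\}$ with $\mathbf e=\pm a_i/|a_i|$. Fix one of them and take $\lambda=R\mathbf e/2\in\mathcal C$. Comparing Laplace transforms shows that $e^{\lambda\cdot t}\kappa(t)=e^{\Lambda(\lambda)}\kappa_{V,b}(t-V\lambda)$. By \eqref{eq:Ql} and Lemma \ref{lem:L1}(a), the integral of $|\kappa|$ over the half-space is at most
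\[
e^{\Lambda(\lambda)-\lambda\cdot\bar t-R^2/2}\|\kappa_{V,b}\|_1\le e^{11R^2/64-R^2/2}\big(\tfrac85\det V\big)^{1/2}\le2(\det V)^{1/2}e^{-R^2/4}.
\]
Summing over the half-spaces proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
By scaling, $\sigma=1$. Put $R=\sqrt{u\eps^3}/(100b)$ and $D=(1+4/(d\eps))^{d/2}$. We may assume $R\ge1$, since otherwise the bound is trivial. Write $\kappa=\kappa_{V/u,a}$.

For positive semidefinite $\mathcal B$ we have $\det(I+\mathcal B)\le(1+\operatorname{tr}\mathcal B/d)^d$. So Lemma \ref{lem:L1}(b) gives $\E\|\kappa\|_1^2\le D^2$. We may therefore take expectations in \eqref{eq:laplace} for imaginary $w$. This shows that $\E\kappa$ is the density of $\cN(\E Y,V/u)$. The $L^1$ distance from $\kappa$ to its normalized positive part is $2\int\kappa^-$. It remains to bound $\E\int\kappa^-$.

Let $k=\lfloor(1+\eps/8)u\rfloor$, and let $\mathcal G$ be the event that
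\[
N\le k,\qquad\frac1k\sum_{i\le k}Y_iY_i^\top\preceq\E YY^\top+\frac\eps4I,\qquad\frac1k\sum_{i\le k}|Y_i|^2\le\frac32 .
\]
Since $\E|Y|^4\le b^2$, the Poisson tail bound and \eqref{eq:bern} give $\PP(\mathcal G^c)\le5e^{-cu\eps^2/b^2}$. By Cauchy--Schwarz, $\mathcal G^c$ contributes at most $D\,\PP(\mathcal G^c)^{1/2}$ to $\E\int\kappa^-$.

On $\mathcal G$ we have $u^{-1}\sum_{i\le N}Y_iY_i^\top\preceq\E YY^\top+\frac\eps2I$ and $u^{-1}\sum_{i\le N}|Y_i|^2\le2$. So the matrix $Q$ of Lemma \ref{lem:positive} satisfies $Q\succeq\frac\eps{2u}I$. It follows that
\[
\max_i\alpha_i\le b\sqrt{\frac2{u\eps}},\qquad\sum_i\alpha_i^2\le\frac4\eps,\qquad\sum_i\alpha_i^3\le\frac{4\sqrt2\,b}{\sqrt{u\eps^3}}\le\frac1{16R}.
\]
The determinant ratio in the lemma is at most $(1+\sum_i\alpha_i^2/d)^d\le D^2$. Hence $\int\kappa^-\le8uDe^{-R^2/4}$ on $\mathcal G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factory}]
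We use Theorem 1 of \citet{nacu} in the following form. There is an algorithm that, for every $p\in[0,1/4]$, turns i.i.d.\ $\Ber(p)$ variables into one $\Ber(2p)$ variable without knowing $p$. The probability that it needs more than $j$ inputs is at most $Ce^{-cj}$, with constants that do not depend on $p$.

\paragraph{A small bounded estimator of $\Delta=\mu-\mu_0$.} Within one block, let $W_j=\sum_{i\le j}(X_i-\mu_0)$. Let $\tau$ be the first $j$ with $\|W_j\|>3\sqrt m$, or $\tau=m$ if there is none. Then $\|W_\tau\|\le4\sqrt m$. Wald's identity gives $\E W_\tau=m(1-p)\Delta$, where $p=1-\E\tau/m$. Since $\|j\Delta\|\le\sqrt m$ for $j\le m$, Doob's inequality gives
\[
p\le\PP(\tau<m)\le\PP\Big(\max_{j\le m}\|W_j-j\Delta\|>2\sqrt m\Big)\le\frac14 .
\]
A fresh block yields a $\Ber(p)$ variable: return one with probability $1-\tau/m$. Draw $J$ with $\PP(J=j)=2^{-j-1}$ for $j\ge0$. Let $\zeta$ be the product of $J$ independent $\Ber(2p)$ variables generated from fresh blocks. Then $\E\zeta=1/\{2(1-p)\}$. So $Z=2\zeta W_\tau/m$ satisfies $\E Z=\Delta$ and $\|Z\|\le8/\sqrt m$.

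\paragraph{The Taylor series.} Write $\Psi(\mu_0+h)=\sum_j\Psi_j[h,\dots,h]$, where $\Psi_j$ is symmetric and $j$-linear. Cauchy's estimate and polarization give $\|\Psi_j\|\le M_\Psi(e\sqrt m/44)^j$. Draw a new $J$ with the same law, and independent copies $Z_1,\dots,Z_J$ of $Z$. Return
\[
U=2^{J+1}\Psi_J[Z_1,\dots,Z_J].
\]
By multilinearity, $\E U=\Psi(\mu)$. Since $16e<44$, we have $|U|\le2M_\Psi(16e/44)^J\le2M_\Psi$.

The number of blocks read is obtained from variables with uniformly exponential tails by taking geometric sums twice. It therefore has exponential tails with universal constants.
\end{proof}

\end{document}
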